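# EXACT INTEGRABILITY THRESHOLDS FOR WINDOW SELECTION WHEN THE DENSITY NEED NOT BE SQUARE INTEGRABLE

Claude

*Autonomous unpublished manuscript*

Window selection is studied for compactly supported, symmetric, Hölder continuous kernels with $\int K^2<2K(0)$. The difference between the integrated squared errors of two kernel estimates is finite even when the density is not square integrable. In every dimension, the excess error of least squares cross-validation over the best window is shown to tend to zero with probability one for all densities in $L^{5/3}$. No rule has this property on $L^s$ for any $s<5/3$. Cross-validation also attains the minimax order of the excess error on balls of $L^s$, $1<s<2$. If only the fraction of the attainable reduction in error is required to tend to one, the threshold depends on the kernel. On the line it is $3/2$ for the triangular kernel, $11/7$ for the Epanechnikov kernel and $5/3$ for trapezoidal kernels.

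*Key words and phrases.* Kernel density estimate, cross-validation, unbounded density, regret, minimax lower bound.

## 1. Introduction

Suppose $X_1,X_2,\dots$ are drawn independently from a density $p$ on $\mathbb R^d$. For a window $h=(h_1,\dots,h_d)\in\mathbb R^d_+$ with volume $v_h=h_1\cdots h_d$, put
$$p_{nh}(x)=\frac1n\sum_{i=1}^n K_h(x-X_i),\qquad K_h(x)=v_h^{-1}K(x/h),$$
where the division is coordinatewise. The least squares cross-validation window $\hat h_n$ of Rudemo (1982) and Bowman (1984), in the form used by Stone (1984), minimizes
$$M_{nh}=\int p_{nh}^2-\frac2{n^2}\sum_{i\ne j}K_h(X_i-X_j)$$
over $\mathbb R_+^d$. Write $L_{nh}=\int(p_{nh}-p)^2$. Extending a theorem of Hall (1983), Stone proved that $L_{n\hat h_n}/\min_hL_{nh}\to1$ with probability one when $p$ and its one-dimensional marginals are bounded. We ask how unbounded $p$ can be before window selection breaks down.

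Square integrability may look like the natural limit, since $L_{nh}=\infty$ without it. But the quantity that $M_{nh}$ is designed to estimate is
$$\Lambda_{nh}=\int p_{nh}^2-2\int p_{nh}\,p=\int\big[(p_{nh}-p)^2-p^2\big],$$
and this integral converges absolutely for every density. Squared error therefore ranks the windows whatever $p$ may be, and $-\Lambda_{nh}$ is the reduction in error achieved by $p_{nh}$ relative to the zero function. Define the *regret* and the *efficiency* of a window by
$$R_n(h)=\Lambda_{nh}-\min_{h'}\Lambda_{nh'},\qquad Q_n(h)=\Lambda_{nh}\big/\min_{h'}\Lambda_{nh'} .$$
The minimum is negative, so $Q_n\le1$.

If $p\in L^2$, then $R_n(h)=L_{nh}-\min_{h'}L_{nh'}$. In that case the requirements $R_n\to0$ and $Q_n\to1$ both amount to consistency, and are weaker than Stone's conclusion. If $p\notin L^2$, his ratio is undefined and $\min_h\Lambda_{nh}$ typically tends to $-\infty$. The two requirements then ask a rule to follow a diverging target with vanishing absolute or relative error.

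We determine the exact range of $L^s$ spaces on which $R_n\to0$ can be achieved, for all of Stone's kernels. We do the same for $Q_n\to1$ under conditions on the shape of the kernel. In both cases cross-validation succeeds on the whole range, including the endpoint, and no rule succeeds beyond it.

The earlier optimality results known to us all require $p\in L^2$, and nearly all require $p$ to be bounded. Boundedness is used in the treatment of Stone's theorem by Nolan and Pollard (1987). It is also used in the oracle inequalities of Dalelane (2005), Goldenshluger and Lepski (2011), Lerasle, Magalhães and Reynaud-Bouret (2016) and Lacour, Massart and Rivoirard (2017). Birgé (2014) obtained risk bounds, up to constant factors, for model selection with unbounded square integrable densities. On the negative side, Hall and Marron (1987) proved lower bounds for all rules when $p$ is smooth. Devroye (1989) showed that a sufficiently strong pole makes the cross-validated estimate inconsistent in $L^1$. His result concerns one rule, and a loss which that rule does not try to minimize.

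The results are stated in Section 2. The upper bounds are proved in Sections 3 and 4, and the lower bounds in Section 5. Two probability estimates are deferred to Section 6. As in Stone's proof, the error of $M_{nh}$ is split into a linear and a degenerate quadratic part, and high moments are used. The lower bounds use Le Cam's two-point method and Baire's theorem.

## 2. Statement of the main results

Throughout, $K$ satisfies Stone's assumptions. It has integral one and compact support, it is symmetric and Hölder continuous, and $\kappa<2K(0)$, where $K^{(2)}=K*K$ and $\kappa=K^{(2)}(0)$. It may take negative values. Put
$$W=2K-K^{(2)},$$
so that $\int W=1$ and $W(0)>0$. A *rule* is a sequence of measurable functions $h_n$ of $X_1,\dots,X_n$ with values in $\mathbb R^d_+$. For $s>1$ write $s'=s/(s-1)$.

The minima above exist for every density. Indeed, with probability one no two observations share a coordinate. Then $v_h\Lambda_{nh}$ and $v_hM_{nh}$ are bounded and continuous in $h$, and both tend to $\kappa/n$ as $\min_jh_j\to0$. As $\min_jh_j\to\infty$ they tend to $-W(0)$ and $\kappa/n-(1-1/n)W(0)$ respectively. So both criteria attain a negative minimum once $n$ exceeds a constant depending on $K$. Only such $n$ are considered.

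**THEOREM 1.** *Let $1<s<2$ and $p\in L^s$. Then $R_n(\hat h_n)=o(n^{s'/2-5/4})$ with probability one. Moreover,*
$$ER_n(\hat h_n)\le C\|p\|_s^{s'}\,n^{s'/2-5/4}\qquad\text{for } n\ge n_0,$$
*where $C$ and $n_0$ depend only on $K$ and $s$. In particular, if $p\in L^{5/3}$, then $R_n(\hat h_n)\to0$ with probability one.*

Nothing is assumed about the marginals, and the window ranges over all of $\mathbb R^d_+$. The next theorem shows that no rule does better.

**THEOREM 2.** *Let $1<s<2$. There are positive constants $c$ and $n_0$, depending only on $K$ and $s$, such that the following hold for every rule $h_n$.*

(i) *For each $B>0$ and $n\ge n_0$ there is a bounded density $p$, with bounded marginals and $\|p\|_s\le B$, for which*
$$\Pr\big(R_n(h_n)>cB^{s'}n^{s'/2-5/4}\big)\ge c.$$

(ii) *If $s<5/3$ and $\varepsilon_n\to0$, there is a density $p\in L^s$ for which*
$$\limsup_n\Pr\big(R_n(h_n)>\varepsilon_nn^{s'/2-5/4}\big)\ge c.$$
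*In particular, for some $p\in L^s$ the regret is not even bounded in probability.*

The densities in (i) satisfy Stone's hypotheses. So the exponent $5/3$ is visible in his setting too, where all losses are finite. Over the bounded densities in a ball of $L^s$, $1<s<2$, the minimax value of $E(L_{nh_n}-\min_hL_{nh})$ has exact order $n^{s'/2-5/4}$. It tends to zero if $s>5/3$ and to infinity if $s<5/3$.

For the efficiency, the behavior of $W$ near the origin matters.

**CONDITION 1.** For some positive constants $\tau,c,C$ and all $x\in\mathbb R^d$,
$$c\min(|x|^\tau,1)\le W(0)-W(x)\le C|x|^\tau\qquad\text{and}\qquad\int_0^1W(tx)\,t^{d-1}dt>0 .$$

**CONDITION 2.** $d=1$, and $W(x)>W(0)$ for some $x$.

Set
$$s_K=\frac{5\tau+d}{3\tau+d}\ \text{ under Condition 1},\qquad s_K=\frac53\ \text{ under Condition 2}.$$

**THEOREM 3.** *If $p\in L^{5/3}$, then $Q_n(\hat h_n)\to1$ with probability one. Under Condition 1 the same is true for every $p\in L^{s_K}$.*

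**THEOREM 4.** *Suppose Condition 1 or Condition 2 holds, and let $1<s<s_K$. For every rule $h_n$ there is a density $p\in L^s$ for which*
$$\limsup_n\Pr\big(Q_n(h_n)<1/2\big)>0 .$$

Since $\int W=1$, the integral requirement in Condition 1 holds whenever $K$ is radial and $W$ changes sign only once along a ray. Here are three examples with $d=1$.

- For the triangular kernel, which Stone suggests on computational grounds, $W(x)=\frac43-2x+x^2-\frac12x^3$ on $[0,1]$. This is decreasing, and $W\le0$ on $[1,\infty)$. So Condition 1 holds with $\tau=1$, and $s_K=3/2$.
- For the Epanechnikov kernel, $W(x)=\frac9{10}-\frac34x^2-\frac38x^3+\frac3{160}x^5$ on $[0,1]$. In the same way $\tau=2$, and $s_K=11/7$.
- A trapezoidal kernel is constant near the origin, where $K^{(2)}$ has a strict maximum. So Condition 2 holds, and $s_K=5/3$.

The exponents have an informal explanation. A narrow feature of $p$ begins to affect the best window when its mass $m$ reaches order $n^{-1/2}$. It then contains about $n^{1/2}$ observations, so $m$ is known only to relative accuracy $n^{-1/4}$. For a window of volume $v$, this leaves $\Lambda_{nh}$ uncertain by about $m^{5/2}/v$. If the feature itself has volume $v$, that quantity is the $5/2$ power of its $L^{5/3}$ norm. Under Condition 1 the uncertainty is comparable with the whole attainable reduction only if the feature is narrower than the window by a factor $n^{-1/(4\tau)}$. This leads to $s_K$.

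The failures in Theorems 2(ii) and 4 occur along subsequences of sample sizes. For kernels satisfying neither condition, we show only that the efficiency threshold is at most $5/3$.

## 3. Proof of Theorem 1

Rescaling $K$ only relabels the windows, so assume that $K$ and $K^{(2)}$ vanish outside $[-1,1]^d$. The letters $c$ and $C$ denote positive constants that depend only on $K$, on $s$ and on the order of any moment involved.

Let $[-h,h]=\prod_j[-h_j,h_j]$ and set
$$q(h)=\Pr(X_1-X_2\in[-h,h]).$$
Partition $\mathbb R^d$ into cells with sides $h_1,\dots,h_d$, and let $\pi_i$ be their probabilities. Then $\sum\pi_i^2\le q(h)$ and $q(2h)\le5^d\sum\pi_i^2$. Also, a translate of $[-h,h]$ meets at most $3^d$ cells. Hence
$$q(2h)\le5^dq(h),\qquad\sup_x\Pr(X_1-x\in[-h,h])\le3^dq(h)^{1/2}.\tag{1}$$

Set
$$A(h)=EW\big((X_1-X_2)/h\big),\qquad J_{nh}=\frac{\kappa/n-A(h)}{v_h},\qquad\Gamma_n=-\min_hJ_{nh}.$$
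As in Section 2, the minimum is attained and $\Gamma_n>0$. Clearly $\Gamma_n$ is nondecreasing in $n$. Next set
$$Z_{nh}=v_h\max\big(|M_{nh}-J_{nh}|,\ |\Lambda_{nh}-J_{nh}|\big),$$
$$\Xi_n=\sup\{Z_{nh}/v_h:\ \min(M_{nh},\Lambda_{nh},J_{nh})\le0\}.$$
Note that $Z_{nh}\le C$. The minimizers of all three criteria take part in this supremum, so
$$R_n(\hat h_n)\le4\Xi_n,\qquad|\min_h\Lambda_{nh}+\Gamma_n|\le\Xi_n.\tag{2}$$

Let $\ell$ range over the windows whose coordinates are integer powers of 2. The blocks
$$H_\ell=\{h:\ \ell_j/2<h_j\le\ell_j\text{ for all }j\}$$
partition $\mathbb R^d_+$. By (1), $q(h)$ is comparable with $q(\ell)$ on $H_\ell$. Put $w_\ell=q(\ell)^{s'/2}/v_\ell$.

**LEMMA 1.** *If $1<s<2$, then $\sum_\ell w_\ell\le C\|p\|_s^{s'}$.*

PROOF. Let $\alpha=2/s'\in(0,1)$. Summing a geometric series in each coordinate gives
$$\sum_\ell w_\ell^\alpha=\sum_\ell q(\ell)v_\ell^{-\alpha}\le C\iint\prod_j|x_j-y_j|^{-\alpha}\,p(x)p(y)\,dx\,dy.$$
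By the Hardy–Littlewood–Sobolev inequality (Lieb and Loss, 2001, Theorem 4.3), convolution with $|x|^{-\alpha}$ is bounded from $L^s(\mathbb R)$ to $L^{s'}(\mathbb R)$. Since $s<s'$, Minkowski's integral inequality allows this to be applied to one coordinate after another. By Hölder's inequality the double integral is then at most $C\|p\|_s^2$. Finally, $\sum w_\ell\le(\sum w_\ell^\alpha)^{1/\alpha}$. ∎

For a positive integer $N$, let $\zeta_{N\ell}$ be the supremum of $Z_{nh}$ over $N\le n\le2N$ and $h\in H_\ell$. Since $|A(h)|\le Cq(h)$, there is a constant $c_0>0$ such that $v_hJ_{nh}\ge\kappa/(4N)$ for these $n$ and $h$ whenever $q(\ell)\le c_0/N$. Call $\ell$ *inactive* (for $N$) if $q(\ell)\le c_0/N$, and *active* otherwise. Let $E_{N\ell}$ be the event that $\min(M_{nh},\Lambda_{nh})\le0$ for some $N\le n\le2N$ and $h\in H_\ell$.

The next two lemmas hold for every density. They are proved in Section 6.

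**LEMMA 2.** *For each $k\ge1$,*
$$(E\zeta_{N\ell}^k)^{1/k}\le CN^{-1/2}\max(q(\ell),1/N)^{3/4}.$$

**LEMMA 3.** *For each positive integer $k$ there is an $N_0$, depending only on $K$ and $k$, such that $\Pr(E_{N\ell})\le Cq(\ell)^k$ whenever $N\ge N_0$ and $\ell$ is inactive.*

Fix $N_0$ by taking $k\ge s'/2+2$ in Lemma 3. Below, $\sum_N$ denotes a sum over the powers of 2 that are at least $N_0$.

**LEMMA 4.** *If $1<s<2$, then*
$$\sum_NN^{5/4-s'/2}\,E\max_{N\le n\le2N}\Xi_n\le C\|p\|_s^{s'}.$$

PROOF. For $N\le n\le2N$, the part of the supremum $\Xi_n$ that comes from inactive blocks is at most
$$T_N=C\sum_{\ell\text{ inactive}}1(E_{N\ell})/v_\ell .$$
By Lemmas 3 and 1,
$$ET_N\le CN^{-2}\sum_\ell w_\ell\le CN^{-2}\|p\|_s^{s'}.\tag{3}$$
These terms have the required sum. An active block contributes at most $2^d\zeta_{N\ell}/v_\ell$, and by Lemma 2,
$$N^{5/4-s'/2}E\zeta_{N\ell}/v_\ell\le C\,(Nq(\ell))^{3/4-s'/2}\,w_\ell .$$
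The exponent $3/4-s'/2$ is negative. So for fixed $\ell$, the sum over those $N$ with $Nq(\ell)>c_0$ is at most $Cw_\ell$. Now sum over $\ell$ and apply Lemma 1. ∎

By Lemma 4, the series $\sum_NN^{5/4-s'/2}\max_{N\le n\le 2N}\Xi_n$ converges with probability one, so its terms tend to zero. The lemma also bounds the mean of each term. Theorem 1 now follows from (2).

## 4. Proof of Theorem 3

Under Condition 1, a window at which the random error is comparable with $\Gamma_n$ must be much wider than the features of $p$ that it covers. The next lemma exploits this.

**LEMMA 5.** *Suppose Condition 1 holds, and let $s=s_K$. For $x>0$ and $0<\varepsilon\le1$,*
$$\sum_N\Pr\big(\Xi_n>\max(x,\varepsilon\Gamma_n)\text{ for some }N\le n\le2N\big)\le C\varepsilon^{-d/\tau}\|p\|_s^{s'}/x .$$

PROOF. Note that $s'/2=5/4+d/(4\tau)$.

We first construct a majorant of $W$. The function
$$W_b(y)=b\int_0^1W(ty)\,t^{b-1}dt$$
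is positive on the cube $[-1,1]^d$ when $b=d$. By continuity it is positive there for some $b>d$, which we fix. Outside the cube, $W_b(y)$ is a positive multiple of its value at the boundary point on the same ray. So $W_b>0$ everywhere. Also $W_b(y)\ge W(0)-C|y|^\tau$. Hence, for a small enough constant $\theta>0$, the function $V(y)=W_b(\theta y)$ satisfies
$$V(y)-W(y)\ge c|y|^\tau\ \text{ on the cube},\qquad V(y)-W(y)>0\ \text{ off the cube}.$$

By definition, $A(h)\le\kappa/n+\Gamma_nv_h$ for every $h$. Since $b>d$, it follows that
$$EV\big((X_1-X_2)/h\big)=b\int_0^1A\big(h/(\theta t)\big)\,t^{b-1}dt\le\kappa/n+C\Gamma_nv_h.\tag{4}$$
Subtracting $A(h)$ gives
$$c\,\eta^\tau\big(q(h)-q(\eta h)\big)\le v_hJ_{nh}+C\Gamma_nv_h\qquad\text{for }0<\eta\le1.\tag{5}$$

Now suppose that $\Xi_n>\max(x,\varepsilon\Gamma_n)$ for some $N\le n\le2N$. By (3), $\sum_N\Pr(T_N>x)\le C\|p\|_s^{s'}/x$, so we may also suppose that $T_N\le x$. Then there are an active $\ell$ and an $h\in H_\ell$ with
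$$Z_{nh}>v_h\max(x,\varepsilon\Gamma_n),\qquad\min(M_{nh},\Lambda_{nh},J_{nh})\le0.$$
The second inequality gives $v_hJ_{nh}\le Z_{nh}$. So the right side of (5) is at most $CZ_{nh}/\varepsilon$.

Let $j\ge0$ be the largest integer with $q(2^{-j}h)\ge q(h)/2$. Taking $\eta=2^{-j-1}$ in (5) shows that $Z_{nh}\ge c\varepsilon2^{-j\tau}q(h)$. Put $\ell'=2^{-j}\ell$. Using (1), we obtain
$$c_0/N<q(2^j\ell')\le Cq(\ell')\tag{6}$$
and
$$\zeta_{N,2^j\ell'}\ge c\max\big(x\,v_{\ell'}2^{jd},\ \varepsilon\,q(\ell')2^{-j\tau}\big).\tag{7}$$

It remains to sum the probabilities of (7) over the triples $(N,\ell',j)$ that satisfy the nonrandom condition (6). Let $k=1+d/\tau$. For positive $a_1$ and $a_2$, summing two geometric series gives
$$\sum_{j\in\mathbb Z}\max(a_12^{jd},a_22^{-j\tau})^{-k}\le Ca_1^{-1}a_2^{-d/\tau}.$$
Write $q=q(\ell')$. By Lemma 2 and Markov's inequality, the sum over $j$ is at most
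$$C\,(N^{-1/2}q^{3/4})^k\,(xv_{\ell'})^{-1}(\varepsilon q)^{-d/\tau}=C\varepsilon^{-d/\tau}x^{-1}(Nq)^{-k/2}\,w_{\ell'}.$$
By (6), $Nq\ge c$, so the sum over $N$ is at most $C\varepsilon^{-d/\tau}w_{\ell'}/x$. Lemma 1 completes the proof. ∎

Fix an $n_1$ with $\Gamma_{n_1}>0$, and recall that $\Gamma_n\ge\Gamma_{n_1}$ for $n\ge n_1$. If $p\in L^{5/3}$, then $\Xi_n/\Gamma_n\to0$ with probability one by Lemma 4. If Condition 1 holds and $p\in L^{s_K}$, the same conclusion follows from the Borel–Cantelli lemma and Lemma 5 with $x=\varepsilon\Gamma_{n_1}$. In either case (2) gives, for large $n$,
$$0\le1-Q_n(\hat h_n)\le\frac{4\Xi_n}{\Gamma_n-\Xi_n}\to0 .$$
This proves Theorem 3.

(Under Condition 1, inequality (4) also confirms that $\min_h\Lambda_{nh}\to-\infty$ when $p\notin L^2$. If $\Gamma_n$ were bounded, (4) would give $q(h)=O(v_h)$. The cell averages of $p$ would then be bounded in $L^2$, which forces $p\in L^2$. Thus $\sup_hA(h)/v_h=\infty$. For each fixed $h$, $\Lambda_{nh}\to-A(h)/v_h$ with probability one.)

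## 5. Proofs of Theorems 2 and 4

Write $A_g(h)$ for $A(h)$ computed under the density $g$. The lower bound for the regret needs a shape for which two windows are exactly tied. Marron and Wand (1992) observed that the mean integrated squared error can have several local minima for normal mixtures. The next lemma supplies a tie for every kernel under consideration.

**LEMMA 6.** *There are a bounded density $g$, positive almost everywhere and with bounded marginals, and a number $\beta>0$ such that*
$$F_\beta(h)=(\beta-A_g(h))/v_h$$
*has a negative minimum that is attained at two distinct windows.*

PROOF. Let $e_j$ be the $j$th unit vector, and let $\omega_j(t)=\hat W(te_j)$ be the Fourier transform of the $j$th marginal of $W$.

The function $u\mapsto\omega_j(1/u)$ is not concave on $(0,\infty)$. It tends to 0 as $u\to0$ and to 1 as $u\to\infty$, so concavity would imply that $\omega_j\ge0$ and that $\omega_j(t)\ge c/t$ for large $t$. This is impossible, because a nonnegative Fourier transform of a bounded integrable function is integrable. Hence there are positive numbers $a_j,a_j',a_j''$ and $\theta_j\in(0,1)$ with
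$$\frac1{a_j}=\frac{\theta_j}{a_j'}+\frac{1-\theta_j}{a_j''},\qquad\omega_j(a_j)<\theta_j\omega_j(a_j')+(1-\theta_j)\omega_j(a_j'').\tag{8}$$

Let $g_0(x)=\prod_j(1-\cos x_j)/(\pi x_j^2)$, a density whose Fourier transform vanishes outside $[-1,1]^d$. For $0<\delta<1/2$ put
$$g(x)=\delta^dg_0(\delta x)\Big(1+\frac1{2d}\sum_j\cos x_j\Big).$$
This is a density. Its Fourier transform consists of pieces with disjoint supports, centered at $0$ and at the points $\pm e_j$. By Parseval's identity, as $\delta\to0$,
$$\frac{A_g(h)}{v_h\,\delta^d\|g_0\|_2^2}\to1+\frac1{8d^2}\sum_j\omega_j(h_j)\tag{9}$$
uniformly on bounded sets of windows.

Let $D=\prod_j(0,a_j]$, and suppose that $h\in D$ has $h_j=a_j$ for some $j$. Replace this coordinate by $a_j'$ and by $a_j''$ to get windows $h'$ and $h''$. By (8) and (9), if $\delta$ is small, then for all such $h$ and all $\beta$,
$$F_\beta(h)>\theta_jF_\beta(h')+(1-\theta_j)F_\beta(h''),$$
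since the terms containing $\beta$ cancel. So no such $h$ minimizes any $F_\beta$. Fix $\delta$ this small, and also so small that $A_g<W(0)/2$ on $D$.

For $0<\beta\le W(0)/2$, the function $F_\beta$ is negative when all coordinates of $h$ are large. Since $|A_g(h)|\le C\min(1,h_1,\dots,h_d)$, its minimum is attained, and the minimizers stay in a compact subset of $\mathbb R^d_+$ while $\beta$ stays away from zero.

Suppose the minimizer $h(\beta)$ were unique for each such $\beta$. It would then be continuous in $\beta$. At $\beta=W(0)/2$ it lies outside $D$, because $F_\beta>0$ on $D$. On the other hand,
$$F_\beta(h)=\beta/v_h+\|K_h*g-g\|_2^2-\|g\|_2^2,$$
so $\|K_{h(\beta)}*g-g\|_2\to0$ as $\beta\to0$. For a bounded density, this norm is bounded away from zero outside each neighborhood of $h=0$ (Stone, 1984, Lemma 1). Hence $h(\beta)\to0$. The path must therefore pass through a point of $D$ with $h_j=a_j$ for some $j$, which is a contradiction. ∎

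The next lemma defeats a given rule at a given sample size by adding a narrow feature to an arbitrary bounded density.

**LEMMA 7.** *There are positive constants $c$, $C$ and $n_0$, depending only on $K$, with the following property. Let $h_n$ be a rule, let $p_0$ be a density with $\|p_0\|_\infty\le r<\infty$, and let $n\ge n_0$. Consider densities of the form $(1-\mu)p_0+\mu f$, where $0<\mu\le Cn^{-1/2}$ and $f$ is a density with bounded marginals.*

(a) *One of them has $\|f\|_\infty\le Crn^{5/4}$ and $\Pr(R_n(h_n)>r)>c$.*

(b) *Under Condition 1 or 2, one of them has $\|f\|_\infty\le Crn^{s_K'/2}$ and $\Pr(Q_n(h_n)<1/2)>c$.*

PROOF. A dilation of $\mathbb R^d$ takes rules to rules. It multiplies $\Lambda_{nh}$ and the suprema of all densities by a common factor. We may therefore assume that $r=n^{-5/4}$.

In both parts we start from $p=(1-m)p_0+mg$, where $g$ is a density and $m$ is a constant multiple of $n^{-1/2}$. Since $p_0\le r$,
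$$\Big|J_{nh}-\frac{\kappa/n-m^2A_g(h)}{v_h}\Big|\le Cr\qquad\text{for all }h.\tag{10}$$
We perturb $p$ to
$$p^\pm=p\pm tm\Delta,\qquad t=\lambda n^{-1/4},$$
where $\int\Delta=0$ and $\lambda$ is a large constant. A superscript $\pm$ marks a quantity computed from the same sample, with $p^\pm$ in place of $p$ in the loss. The loss is affine in the density:
$$\Lambda^\pm_{nh}=\Lambda_{nh}\mp2tm\int p_{nh}\Delta.\tag{11}$$
Until the last paragraph of the proof, the sample is drawn from $p$ and the constants $c$, $C$ do not depend on $\lambda$.

*Part* (a). Take $g$ and $\beta$ from Lemma 6, let $h'\ne h''$ be two minimizers of $F_\beta$, and let $m^2=\kappa/(n\beta)$.

The kernels $K_{h'}$ and $K_{h''}$ have different supports. Their Fourier transforms are entire, so they cannot agree near the origin. Hence the continuous integrable function $u=(K_{h'}-K_{h''})*g$ is nonzero, and so it is not constant. Put $\Delta=(u-\int ug)\,g$. Then $|\Delta|\le Cg$ and $\sigma^2:=\int u\Delta>0$. For large $n$, the functions $f=g\pm t\Delta$ are densities lying between $g/2$ and $2g$.

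Every density $\varphi$ satisfies
$$\|\varphi\|_s^{s'}\le\|\varphi\|_\infty.\tag{12}$$
Thus $\|p\|_{5/3}^{5/2}\le Cr$, and Lemma 4 gives $E\Xi_n\le Cr$. By (10), $|J_{nh}-m^2F_\beta(h)|\le Cr$. So for large $n$, both $J_{nh'}$ and $J_{nh''}$ are negative and within $Cr$ of $-\Gamma_n$. By (2), both $\Lambda_{nh'}$ and $\Lambda_{nh''}$ are at most $\min_h\Lambda_{nh}+2\Xi_n+Cr$. Now (11) gives
$$R_n^+(h_n)+R_n^-(h_n)\ \ge\ 2\Lambda_{nh_n}-\Lambda^+_{nh'}-\Lambda^-_{nh''}\ \ge\ 2tmY_n-4\Xi_n-Cr,$$
where $Y_n=\int(p_{nh'}-p_{nh''})\Delta$.

The variable $Y_n$ is the sample mean of the bounded integrable function $(K_{h'}-K_{h''})*\Delta$. It has mean $m\sigma^2+O(r)$ and variance $O(m/n)=o(m^2)$. So with probability tending to one, $2tmY_n\ge tm^2\sigma^2\ge c\lambda r$. If $\lambda$ and then $n$ are large enough, it follows that $R_n^+(h_n)+R_n^-(h_n)>2r$ with probability at least $1/2$. For one of the two signs, the event $\{R_n^\pm(h_n)>r\}$ therefore has probability at least $1/4$.

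*Part* (b). Let $s=s_K$ and $\mathbf 1=(1,\dots,1)$. We need a constant $A^*>0$ and a density $g$, which may depend on $n$, such that
$$A^*-Cn^{-1/4}\le A_g(\mathbf 1)\le\sup_hA_g(h)\le A^*,\qquad\|g\|_\infty\le Cn^{s'/2-5/4}.\tag{13}$$
Under Condition 1, take $A^*=W(0)$ and let $g$ be uniform on a cube of side $n^{-1/(4\tau)}$. Under Condition 2, choose $x_0$ with $W(x_0)>W(0)$, and let $g$ be uniform on two short intervals of equal length around $0$ and $x_0$. Then $A_g(1)>W(0)$, while $A_g$ has the limits $0$ and $W(0)$ at zero and infinity. So $A_g$ attains its supremum $A^*$, and after a dilation of $g$ it does so at $h=1$.

Let $m^2=\kappa/(nA^*)$ and $\Delta=g-p_0$. Then $p^\pm$ has the required form, with $f=g$ and $\mu=m(1\pm t)$.

By (10) and (13), $\Gamma_n\le Cr$ and $J_{n\mathbf 1}\le Cr$. By (12) and (13), $\|p\|_s^{s'}\le Cr$. Hence $\Xi_n/r$ is bounded in probability, uniformly in $p_0$. This follows from Lemma 5 with $\varepsilon=1$ under Condition 1, and from Lemma 4 under Condition 2. Also $q(\mathbf 1)\le m^2+Cr\le C/n$, so $EZ_{n\mathbf 1}\le Cr$ by Lemma 2. Consequently there is a constant $C_1$ such that, with probability at least $3/4$,
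$$\min_h\Lambda_{nh}\ge-C_1r\qquad\text{and}\qquad\Lambda_{n\mathbf 1}\le C_1r.$$

Next, $\int p_{n\mathbf 1}\Delta$ is within $Cr$ of the sample mean of $K*g$. That sample mean has variance $O(m/n)$ and expectation $m\int(K*g)g+O(r)$. Moreover,
$$2\int(K*g)g=A_g(\mathbf 1)+\|K*g\|_2^2\ge A^*/2$$
for large $n$. So $2tm\int p_{n\mathbf 1}\Delta\ge c\lambda r$ with probability tending to one. If $\lambda$ and then $n$ are large enough, (11) shows that with probability at least $1/2$,
$$\min_h\Lambda_{nh}\ge-C_1r\qquad\text{and}\qquad\min_h\Lambda^+_{nh}\le-5C_1r.$$
On this event, $Q_n^+(h_n)\ge1/2$ implies
$$\Lambda^-_{nh_n}=2\Lambda_{nh_n}-\Lambda^+_{nh_n}\ge C_1r/2>0,$$
and hence $Q_n^-(h_n)<0$. For one of the two signs, the event $\{Q_n^\pm(h_n)<1/2\}$ therefore has probability at least $1/4$.

It remains to pass from $p$ to $p^\pm$. In both parts,
$$\int\frac{p^2}{p^\pm}=1+t^2m^2\int\frac{\Delta^2}{p^\pm}\le1+Ct^2m\le1+\frac{C\lambda^2}n.$$
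By Schwarz's inequality, an event of probability at least $1/4$ under $p$ has probability at least $e^{-C\lambda^2}/16$ under $p^\pm$. ∎

To prove Theorem 2(i), apply Lemma 7(a) with $r=c_1B^{s'}n^{s'/2-5/4}$. Take $p_0$ uniform on a cube so large that $\|p_0\|_\infty\le r$ and $\|p_0\|_s\le B/2$. By (12), $\|\mu f\|_s^{s'}\le Cc_1B^{s'}$, which is at most $(B/2)^{s'}$ if $c_1$ is small.

For the remaining assertions, let $\mathcal P_s$ be the set of densities in $L^s$, with the metric given by $\|\cdot\|_1+\|\cdot\|_s$. This space is complete, and the bounded densities are dense in it.

We first check a continuity property. Fix a sample in which no two points share a coordinate. Replacing $p$ by $\tilde p$ changes $v_h\Lambda_{nh}$ by at most $C\|p-\tilde p\|_1$. So for all $\tilde p$ near $p$, the windows with small $\min_jh_j$ have positive loss, and on the other windows $v_h$ is bounded below. It follows that $\min_h\Lambda_{nh}$, $R_n(h_n)$ and $Q_n(h_n)$ are continuous in $p$. The law of the sample is continuous in total variation. By Fatou's lemma, $\Pr(R_n(h_n)>r)$ and $\Pr(Q_n(h_n)<1/2)$ are therefore lower semicontinuous on $\mathcal P_s$.

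For Theorem 2(ii), put $r_n=\varepsilon_nn^{s'/2-5/4}$. Since $s<5/3$, we may enlarge $\varepsilon_n$ so that $r_n\to\infty$ while still $\varepsilon_n\to0$. With $c$ as in Lemma 7, the sets
$$O_k=\bigcup_{n\ge k}\{p\in\mathcal P_s:\ \Pr(R_n(h_n)>r_n)>c\}$$
are open. They are also dense. Indeed, for bounded $p_0$ and large $n$, Lemma 7(a) with $r=r_n$ gives a member of $O_k$ with $\mu\le Cn^{-1/2}$ and $\|\mu f\|_s^{s'}\le C\varepsilon_n$. These densities converge to $p_0$. By Baire's theorem $\bigcap_kO_k$ is nonempty, and any of its members has the stated property.

Theorem 4 follows in the same way from Lemma 7(b), with the events $\{Q_n(h_n)<1/2\}$ and with $r=\|p_0\|_\infty$. Here $\|\mu f\|_s^{s'}\le Cr\,n^{(s_K'-s')/2}$, which tends to zero because $s<s_K$. In both theorems, the densities that defeat a given rule form a residual subset of $\mathcal P_s$.

## 6. Proofs of Lemmas 2 and 3

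Write $q=q(\ell)$, $\bar q=\max(q,1/N)$ and $\rho=N^{-1/2}\bar q^{\,3/4}$.

PROOF OF LEMMA 2. For a bounded symmetric function $\psi$ that vanishes outside $[-\ell,\ell]$, put $\psi_1(x)=E\psi(x-X_1)$ and $\psi_0=E\psi_1(X_1)$. Set
$$S_n(\psi)=\sum_{i\le n}(\psi_1(X_i)-\psi_0),$$
$$U_n(\psi)=\sum_{i\ne j\le n}\big(\psi(X_i-X_j)-\psi_1(X_i)-\psi_1(X_j)+\psi_0\big).$$
Then
$$\sum_{i\ne j\le n}\psi(X_i-X_j)=n(n-1)\psi_0+2(n-1)S_n(\psi)+U_n(\psi).$$
Also,
$$v_h\int p_{nh}^2=\frac\kappa n+\frac1{n^2}\sum_{i\ne j}K^{(2)}\Big(\frac{X_i-X_j}h\Big),$$
and $v_h\int p_{nh}p=\psi_0+S_n(\psi)/n$ for $\psi=K(\cdot/h)$. Hence, for $N\le n\le2N$ and $h\in H_\ell$,
$$Z_{nh}\le\frac{Cq}N+C\sum_{G\in\{K,K^{(2)}\}}\Big(\frac{|S_n(G(\cdot/h))|}N+\frac{|U_n(G(\cdot/h))|}{N^2}\Big).\tag{14}$$
The first term is at most $C\rho$.

Let $\|\cdot\|_k$ now denote the $L^k$ norm of a random variable, and suppose that $|\psi|\le1$. By (1), $|\psi_1|\le Cq^{1/2}$. Also $E|\psi_1(X_1)|\le q$, so $E\psi_1^2(X_1)\le Cq^{3/2}$. Bernstein's inequality gives
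$$\|S_{2N}(\psi)\|_k\le C(N^{1/2}q^{3/4}+q^{1/2})\le CN\rho.$$
The exponential inequality of Giné, Latała and Zinn (2000, Section 3) implies that, for a bounded symmetric kernel $\chi$ with $E\chi(x,X_1)\equiv0$,
$$\Big\|\sum_{i\ne j\le n}\chi(X_i,X_j)\Big\|_k\le C_k\big(n\|\chi(X_1,X_2)\|_2+n^{1/2}\sup|\chi|\big).$$
Therefore
$$\|U_{2N}(\psi)\|_k\le C(Nq^{1/2}+N^{1/2})\le CN^2\rho.$$

Let $\gamma$ be a Hölder exponent of $K$. For $h,h'\in H_\ell$, the function $G(\cdot/h)-G(\cdot/h')$ vanishes outside $[-\ell,\ell]$ and is bounded by $C|h/\ell-h'/\ell|^\gamma$. By linearity, the two moment bounds apply to it with this extra factor. For $k>\max(1,d/\gamma)$, Kolmogorov's chaining inequality on the cube of values of $h/\ell$ gives
$$\Big\|\sup_{h\in H_\ell}|S_{2N}(G(\cdot/h))|\Big\|_k\le CN\rho,\qquad\Big\|\sup_{h\in H_\ell}|U_{2N}(G(\cdot/h))|\Big\|_k\le CN^2\rho.$$
Both $S_n(\psi)$ and $U_n(\psi)$ are martingales in $n$, so the suprema over $h$ are submartingales. By Doob's inequality, the same bounds hold for their maxima over $n\le2N$. Together with (14), this proves the lemma for large $k$, and hence for all $k\ge1$. ∎

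PROOF OF LEMMA 3. Since $\ell$ is inactive, $E_{N\ell}$ implies that $\zeta_{N\ell}\ge\kappa/(4N)$. By Lemma 2, all moment norms of $N\zeta_{N\ell}$ are $O(N^{-1/4})$. Thus $\Pr(E_{N\ell})\le CN^{-8k}$, which suffices if $q\ge N^{-8}$.

Suppose that $q<N^{-8}$. Form the graph on $\{1,\dots,2N\}$ in which $i$ and $j$ are joined when $X_i-X_j\in[-\ell,\ell]$, and let $\Pi$ be its number of edges. By (1), for $N\le n\le2N$ and $h\in H_\ell$,
$$v_h\min(M_{nh},\Lambda_{nh})\ge\frac\kappa{2N}-\frac{C\Pi}{N^2}-Cq^{1/2}.$$
For large $N$, the event $E_{N\ell}$ therefore forces $\Pi\ge cN$. The graph then has at least $(cN)^{1/2}$ nonisolated vertices, so for $N\ge N_0$ it contains a forest with $4k$ edges.

There are at most $(2N)^{8k}$ such forests. Integrating out one leaf at a time and using (1) shows that each is present with probability at most $(Cq^{1/2})^{4k}$. Hence $\Pr(E_{N\ell})\le CN^{8k}q^{2k}\le Cq^k$. ∎

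## REFERENCES

BIRGÉ, L. (2014). Model selection for density estimation with $\mathbb L_2$-loss. *Probab. Theory Related Fields* **158** 533–574.

BOWMAN, A. W. (1984). An alternative method of cross-validation for the smoothing of density estimates. *Biometrika* **71** 353–360.

DALELANE, C. (2005). Exact oracle inequality for a sharp adaptive kernel density estimator. arXiv:math/0504382.

DEVROYE, L. (1989). On the non-consistency of the $L_2$-cross-validated kernel density estimate. *Statist. Probab. Lett.* **8** 425–433.

GINÉ, E., LATAŁA, R. and ZINN, J. (2000). Exponential and moment inequalities for $U$-statistics. In *High Dimensional Probability II* 13–38. Birkhäuser, Boston.

GOLDENSHLUGER, A. and LEPSKI, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39** 1608–1632.

HALL, P. (1983). Large sample optimality of least squares cross-validation in density estimation. *Ann. Statist.* **11** 1156–1174.

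HALL, P. and MARRON, J. S. (1987). On the amount of noise inherent in bandwidth selection for a kernel density estimator. *Ann. Statist.* **15** 163–181.

LACOUR, C., MASSART, P. and RIVOIRARD, V. (2017). Estimator selection: a new method with applications to kernel density estimation. *Sankhyā A* **79** 298–335.

LERASLE, M., MAGALHÃES, N. and REYNAUD-BOURET, P. (2016). Optimal kernel selection for density estimation. In *High Dimensional Probability VII* 425–460. Birkhäuser, Cham.

LIEB, E. H. and LOSS, M. (2001). *Analysis*, 2nd ed. Amer. Math. Soc., Providence.

MARRON, J. S. and WAND, M. P. (1992). Exact mean integrated squared error. *Ann. Statist.* **20** 712–736.

NOLAN, D. and POLLARD, D. (1987). $U$-processes: rates of convergence. *Ann. Statist.* **15** 780–799.

RUDEMO, M. (1982). Empirical choice of histograms and kernel density estimators. *Scand. J. Statist.* **9** 65–78.

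STONE, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12** 1285–1297.
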